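# Unions of frequency predictable classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of functions is $(m,n)$-predictable if one algorithm, given any $n$ distinct functions from the class, predicts at least $m$ of them in the limit. Consider $r$ classes of total recursive functions such that the union of any $r-1$ of them is $(m,n)$-predictable. Balodis, Kucevalovs and Freivalds stated that for $r=n\ge7$ and $m>n/2$ the union of all the classes is $(2m,2n)$-predictable. We construct a counterexample for every odd $n\ge 7$, with $m=(n+1)/2$. We prove instead that for $m>n/2$ and $r\ge3$ any number of functions from the union can be predicted with failure on at most $\lfloor 2(n-m)r/(r-2)\rfloor$ of them. For $n/2<m\le 2n/3$ and sufficiently many functions this bound is optimal. We also show that the least $r$ for which $(1,n)$-predictability always passes to the whole union is exactly $n\lfloor e\cdot n!\rfloor+1$.

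## 1 Introduction

Two decision procedures can always be merged into one. Two learning procedures cannot: J. Bārzdiņš [5] found two classes of recursive functions that are identifiable in the limit while their union is not.

A weaker form of closure survives. K. Apsītis, R. Freivalds, M. Kriķis, R. Simanovskis and J. Smotrovs [2] proved that three classes have an identifiable union whenever every two of them do. With at most $p$ mind changes, the corresponding number of classes is $2^{p+2}$. Such numbers, called closedness degrees, were later found for identification with anomalies [3] and for several types of teams [10].

Frequency computation, introduced by G. Rose [9], asks an algorithm to solve at least $m$ out of $n$ distinct instances of a problem. E. Kinber, C. Smith, M. Velauthapillai and R. Wiehagen [6] applied it to finite learning. M. Kummer and F. Stephan [7] reduced the inclusion problem for that model to finite games. Games have been used for team learning as well [1].

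K. Balodis, I. Kucevalovs and R. Freivalds [4] introduced frequency prediction. They showed that the union of two predictable classes need not be $(1,n)$-predictable for any $n$. Their Theorem 5 is a positive counterpart for $n\ge7$ classes and $m>n/2$. It states that if the union of any $n-1$ of the classes is $(m,n)$-predictable, then the whole union is $(2m,2n)$-predictable. We know of no later work on unions in this model.

We show that this statement is false, and we measure what a union really costs. Let $k=n-m$ be the number of failures allowed for each partial union. If $m>n/2$, then three classes give at most $6k$ failures on tuples of any length, and $4k+3$ classes give at most $2k$. For $n/2<m\le 2n/3$ and long tuples we determine the cost exactly for every number of classes from three on. To keep the number of failures at $k$, one needs more than $(k+1)!$ classes.

Write $f[x]=\langle f(0),\dots,f(x)\rangle$, and let $\varphi$ be a Gödel numbering of the partial recursive functions. The first definition is that of [4].

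**Definition 1.** *An $n$-ary predictor is a tuple $F=(F_1,\dots,F_n)$ of partial recursive functions. Given total functions $f_1,\dots,f_n$, it succeeds on $f_t$ if $F_t(f_1[x],\dots,f_n[x])$ is defined and equals $f_t(x+1)$ for all but finitely many $x$. Otherwise it fails on $f_t$. For $1\le m\le n$, a class $U$ is $(m,n)$-predictable if some $n$-ary predictor succeeds on at least $m$ members of every $n$-tuple of distinct functions from $U$.*

**Definition 2.** *Let $r\ge2$. Classes $U_1,\dots,U_r$ of total recursive functions form an $(m,n)$-system if each of the classes $V_a=\bigcup_{b\ne a}U_b$ is $(m,n)$-predictable. The closedness degree $c(m,n)$ is the least $r$ such that the union of every $(m,n)$-system of $r$ classes is $(m,n)$-predictable.*

Merging two classes of a system of $r+1$ classes gives a system of $r$ classes with the same union. Hence whatever holds for the unions of all systems of $r$ classes also holds for more classes. Throughout, $k=n-m$.

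## 2 Results

We start with a form of [4, Lemma 3].

**Lemma 1.** *Let $U$ be an $(m,n)$-predictable class of total recursive functions, and let $1\le s\le n$. Then some $s$-ary predictor fails on at most $k$ members of every $s$-tuple of distinct functions from $U$.*

**Proof.** If $U$ is finite, predict each input by the first member of $U$ consistent with it. Otherwise fix $n$ distinct members of $U$. At step $x$, pad the input with the first $n-s$ of them that differ on $\{0,\dots,x\}$ from every input function, if there are that many, and apply the $n$-ary predictor. For large $x$ the padding exists, is constant, and completes the input to an $n$-tuple of distinct functions. □

Can a union be predicted by doubling both parameters? The case $r=L=n\ge7$ of the next theorem refutes [4, Theorem 5].

**Theorem 1.** *Let $n\ge3$ be odd, let $m=(n+1)/2$, and let $r,L\in\{n,n+1\}$. There is an $(m,n)$-system of $r$ classes whose union is not $(L+1,2L)$-predictable. In particular, for $L=n$ the union is not $(2m,2n)$-predictable.*

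The argument in [4] counts wrong predictions, but a predictor also fails if it is silent infinitely often. Our proof plays these two dangers against each other. A predictor that listens to few of the given algorithms may wait forever, and one that listens to many may be misled. We express this choice as a finite game. The use of a game follows the approach of [7], although the game itself is different.

**The game.** Fix $r,m,n$ and $1\le M\le N$. The elements of $X=\{1,\dots,N\}$ are *targets*, and $1,\dots,r$ are *colours*. A *panel* is a pair $(a,S)$, where $a$ is a colour, $S\subseteq X$ and $1\le|S|\le n$. Its *experts* are the triples $(a,S,t)$ with $t\in S$, and $t$ is the target of this expert. The panel stands for a predictor for $V_a$ applied to the functions indexed by $S$.

A *move* consists of two choices.

1. Choose a colouring $\chi:X\to\{1,\dots,r\}$. The panels $(a,S)$ with $a\notin\chi(S)$ are *active*.
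2. In every active panel $(a,S)$, *excuse* at most $k$ targets of $S$.

The move *calls* the experts $(a,S,t)$ such that $(a,S)$ is active and $t$ is not excused in it.

Two players, Spoiler and Learner, play rounds $j=0,1,\dots,N$. At the start of round $j$, exactly $j$ targets are *frozen*, and each frozen target $t$ has a set $T(t)$ of *trusted* experts. A move *serves* a frozen target $t$ if it calls a member of $T(t)$. It is *legal* if it serves fewer than $M$ targets.

In round $j$, Spoiler must make a legal move, and he loses if there is none. If he makes one and $j=N$, he wins. If $j<N$, Learner answers by freezing a new target $t$. Then $T(t)$ is the set of all experts with target $t$ called in rounds $0,\dots,j$. This set never changes afterwards.

The game is finite, so one of the players has a winning strategy.

**Lemma 2.** *If Learner has a winning strategy, then the union of every $(m,n)$-system of $r$ classes is $(M,N)$-predictable.*

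**Proof.** For every $a$ and $s\le n$, fix an $s$-ary predictor for $V_a$ as in Lemma 1. Let $f_1,\dots,f_N$ be distinct functions from the union. The expert $(a,S,t)$ runs the $|S|$-ary predictor for $V_a$ on $(f_i)_{i\in S}$ and reports its prediction for $f_t$.

At step $x$, count for each expert the numbers $y<x$ for which its prediction of the value at $y+1$ appears within $x$ computation steps and is wrong. Sort the experts by increasing count, breaking ties in a fixed way. Let $W_i$ be the set of the first $i$ experts.

Now simulate a play from the beginning. For $i=0,1,\dots$ up to the number of experts, do the following. As long as some legal move calls only experts from $W_i$, let Spoiler make the first such move in a fixed order, and let Learner answer by her winning strategy. The simulation ends because there is no legal move in round $N$. For every target $t$ frozen in the simulation, run the experts of $T(t)$ in parallel, and output the first prediction of $f_t(x+1)$ that appears.

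Let $W$ be the set of experts that make only finitely many wrong predictions, where silence is not counted as wrong. Their counts stabilize, and all other counts tend to infinity. Hence for large $x$ we have $W_{|W|}=W$, and the simulation up to the end of the iteration $i=|W|$ does not depend on $x$.

Consider the following move $\mu$. Colour each $t$ by the index of a class containing $f_t$. In each active panel, excuse the targets whose experts fail. There are at most $k$ of them, since the functions of an active panel $(a,S)$ lie in $V_a$. All experts called by $\mu$ succeed, so they belong to $W$.

At the end of the iteration $i=|W|$, the move $\mu$ is therefore not legal, and it serves at least $M$ targets. For each such target $t$, the set $T(t)$ is contained in $W$ and includes a successful expert. So for all large $x$ a prediction of $f_t(x+1)$ appears and is correct. □

**Lemma 3.** *If Spoiler has a winning strategy, then there is an $(m,n)$-system of $r$ classes whose union is not $(M,N)$-predictable.*

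We defeat each $N$-ary predictor by its own block of $N$ functions. As in [4, Theorem 3], the values at $0$ contain programs for all earlier blocks. Inside a block we cycle through nested strategies, a device familiar from infinite games [11].

**Proof.** Fix a winning strategy. For a sequence $\sigma$ of distinct targets, let $\mu_\sigma$ be Spoiler's move after Learner has frozen the targets of $\sigma$ in that order. Let $E_\sigma$ be the set of targets in $\sigma$ that $\mu_\sigma$ does not serve. The definition of the trusted experts gives the following property.

$(*)$ If $\tau$ is a prefix of $\sigma$, and $t\in E_\sigma$ does not occur in $\tau$, then no expert with target $t$ is called by both $\mu_\tau$ and $\mu_\sigma$.

*Construction of a block.* Let $F$ be the $p$-th $N$-ary predictor. Assume that the blocks with numbers below $p$ have been defined, and let $\ell$ code a list of programs for their functions. We build a table $g_t(x)$, where $t\in X$ and $x\ge0$. We also build a partial recursive function $\psi(\xi,x)$, where $\xi$ ranges over experts. Initially $\psi$ is nowhere defined, and
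$$g_t(0)=\langle p,t,u,\ell\rangle,\qquad g_t(x)=0\quad(x\ge1).$$
The construction is effective in $u$. By the recursion theorem [8], we may assume that $\varphi_u=\psi$.

We maintain a stack of *jobs*, each labelled by a sequence of distinct targets. Initially it contains one job, with the empty label. Stage $s$ has two steps.

1. The top job, with label $\sigma$, *opens* the least position $x\ge1$ not opened before, and becomes its *owner*. Set $\psi(\xi,x)=0$ for every expert $\xi$ called by $\mu_\sigma$. If $|\sigma|<N$, the job then pushes a new job labelled $\sigma t$. In its successive pushes, it lets $t$ run cyclically through the targets outside $\sigma$.

2. Look for an open position $x$ and a target $t\in E_\sigma$, where $\sigma$ now denotes the label of the owner of $x$, such that $F_t(g_1[x-1],\dots,g_N[x-1])$ halts within $s$ steps. If such pairs exist, take the lexicographically least pair $(x,t)$, let $v$ be the output, and *act* as follows. Set $g_t(x)=v+1$. Remove from the stack the job whose label ends in $t$ and all jobs above it. Then *close* every position $y$ owned by a removed job: for each expert $\xi$, with target $t'$ say, set $\psi(\xi,y)=g_{t'}(y)$ if this value of $\psi$ is still undefined.

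An action at $x$ removes the owner of $x$ and closes $x$. Closed positions are never reopened. So every entry of the table changes at most once. Let $f_t(x)$ be its final value.

The bottom job is never removed, and the stack has height at most $N+1$. Let $J$ be the highest job that is never removed, and let $\tau$ be its label. Every job above $J$ is eventually removed. Hence $J$ is on top infinitely often and opens infinitely many positions. These stay open, and their entries stay $0$. Let $x_0$ be the first of them.

*The functions $f_t$ are recursive.* Given $x\ge x_0$, run the construction until $x$ is opened. If its owner has label $\tau$, then $f_t(x)=0$. Otherwise the owner lies above $J$, so we can wait until $x$ is closed and read off the value.

*If $\mu_\tau$ calls an expert $\xi$ with target $t$, then $\psi(\xi,x)=f_t(x)$ for all $x\ge x_0$.* If $J$ owns $x$, both values are $0$. Otherwise the owner has a label $\sigma$ extending $\tau$, and $x$ is eventually closed. The two values can then differ only if $\mu_\sigma$ calls $\xi$ and we acted for $(x,t)$. In that case $t\in E_\sigma$. Moreover $t$ does not occur in $\tau$, since the action did not remove $J$. This contradicts $(*)$.

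*$F$ fails on $f_t$ if $t$ does not occur in $\tau$.* The job $J$ pushes infinitely many jobs labelled $\tau t$. Each is removed while $J$ stays, so it is removed by an action for some pair $(x,t)$. After this action, all open positions belong to $J$ or to jobs below it. The table is therefore final up to $x$, and $F$ predicts $f_t(x)$ wrongly. Different actions use different positions.

*$F$ fails on $f_t$ if $t\in E_\tau$.* Let $J$ own $x$, and suppose that $F_t(f_1[x-1],\dots,f_N[x-1])$ is defined. At a late enough stage the pair $(x,t)$ qualifies in step 2, so we act at an open position not exceeding $x$. Its owner is $J$ or lies below $J$. Then $J$ is removed, a contradiction. Thus $F_t$ is silent infinitely often.

It follows that $F$ can succeed only on targets served by $\mu_\tau$. There are fewer than $M$ of them.

*The classes.* For each block, put $f_t$ into $U_{\chi(t)}$, where $\chi$ is the colouring of that block's move $\mu_\tau$. All constructed functions have different values at $0$. Every $N$-ary predictor is defeated by its own block, so the union is not $(M,N)$-predictable.

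It remains to $(m,n)$-predict $V_a$. Given $n$ distinct functions from $V_a$, read their values at $0$ and find the largest block number $p$. Inputs from earlier blocks are predicted by the programs in the list $\ell$ of block $p$. Let $S$ be the set of targets of the inputs from block $p$. For $t\in S$, predict the value at $x+1$ by $\varphi_u((a,S,t),x+1)$, with the $u$ of block $p$. The panel $(a,S)$ is active in that block's move $\mu_\tau$. Hence only excused targets can fail, and there are at most $k$ of them. □

Lemmas 2 and 3 show that it is decidable, given $r,m,n,M,N$, whether all $(m,n)$-systems of $r$ classes have $(M,N)$-predictable unions. The remaining proofs are purely combinatorial.

**Proof of Theorem 1.** Here $n=2k+1$. By Lemma 3, it suffices to give a winning strategy for Spoiler with $N=2L$ and $M=L+1$.

Split $X$ into two *sides* $A,B$ of size $L$. Fix a colouring $\chi$ that uses $\min(r,L)$ colours on each side. Every set $S$ with $|S|\le2k+1$ has at most $k$ elements on some side. Fix such a side as the *minor* side of $S$, and call the other one its *major* side. An expert $(a,S,t)$ is *major* if $a\notin\chi(S)$ and $t$ lies on the major side of $S$.

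*First phase.* This phase lasts while some side has at most $k$ frozen targets. Spoiler uses the colouring $\chi$, and for unfrozen targets he calls only major experts. Consequently all trusted experts are major.

Suppose that a side $C$ has $j\le k$ frozen targets. Let $R$ be the set of unfrozen targets on the other side. In total, $L+j-|R|$ targets are frozen.

If $|R|\ge j$, Spoiler excuses the targets on the minor side in every active panel. This move calls only major experts. It is legal because at most $L$ targets are frozen.

If $|R|<j$, he chooses a set $Y$ of $j-|R|$ frozen targets in $C$. In an active panel $(a,S)$ he excuses
$$\begin{cases}S\cap C,&\text{if $C$ is the minor side of $S$,}\\ S\cap(Y\cup R),&\text{if $C$ is the major side of $S$.}\end{cases}$$
In both cases at most $k$ targets are excused. A called expert that is not major has its target outside $C\cup R$, so that target is already frozen. No major expert with target in $Y$ is called, so no target in $Y$ is served. The move serves at most $L+j-|R|-|Y|=L$ targets, and it is legal.

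*Second phase.* By round $N$ at the latest, both sides have at least $k+1$ frozen targets. In the first such round, choose on each side $C$ a set $Z_C$ of $k+1$ frozen targets. These targets trust only major experts.

The colouring $\chi$ takes at least $k+1-(L-\min(r,L))$ values on $Z_C$. So the number of colours missing from $\chi(Z_C)$ is at most
$$\max(r,L)-(k+1)\le k+1.$$
Hence there is a colouring $\chi'$ such that, for each side $C$, every colour belongs to $\chi(Z_C)\cup\chi'(Z_C)$.

Spoiler now uses $\chi'$. Let $(a,S)$ be an active panel, with major side $C$. If $a\in\chi(S)$, the panel has no major experts, and he excuses nothing. Otherwise he excuses $S\cap Z_C$. This set has at most $k$ elements: some member of $Z_C$ has colour $a$ under $\chi$ or $\chi'$, and $S$ contains no such target.

This move serves no target in $Z_A\cup Z_B$. Whatever Learner freezes later, it serves at most $2L-(2k+2)\le L$ targets. Spoiler repeats it through round $N$ and wins. □

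What is the correct statement? Three classes are enough to bound the number of failures independently of the number of functions.

**Theorem 2.** *Let $m>n/2$, $r\ge3$ and*
$$K=\left\lfloor\frac{2kr}{r-2}\right\rfloor .$$
*The union of every $(m,n)$-system of $r$ classes is $(N-K,N)$-predictable for all $N>K$.*

**Proof.** Let $M=N-K$, and let Learner freeze the targets in any order. Suppose that round $N$ is reached. Let $\mu$ be the move of round $0$, and let $\mu'$ be any move. Denote their colourings by $\chi$ and $\chi'$. Every expert called by $\mu$ is trusted.

Let $Z$ be the set of targets not served by $\mu'$, and put
$$Z_a=\{t\in Z:\chi(t)\ne a,\ \chi'(t)\ne a\}.$$
Suppose that $Z_a$ has a subset $S$ of size $2k+1$. Since $2k+1\le n$, the pair $(a,S)$ is a panel, and it is active in both moves. The two moves together excuse at most $2k$ of its targets. So both call some expert $(a,S,t)$, and $\mu'$ serves $t$, a contradiction.

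Thus $|Z_a|\le2k$ for all $a$. Each member of $Z$ belongs to at least $r-2$ of the sets $Z_a$, so $(r-2)|Z|\le2kr$. Hence $|Z|\le K$ and $\mu'$ is not legal. Learner wins, and Lemma 2 applies. □

The next theorem shows that this bound is exact for $n/2<m\le2n/3$ and $N\ge K^2$. For $2n/3<m<n$ and large $N$, the bound cannot be lowered below $\lfloor K/2\rfloor$.

**Theorem 3.** *Let $m<n$ and $r\ge3$. Put $h=2k$ if $m\le2n/3$, and $h=k$ otherwise. Let $L=\lfloor hr/(r-2)\rfloor$. There is an $(m,n)$-system of $r$ classes whose union is not $(N-L+1,N)$-predictable for any $N\ge L^2$.*

**Proof.** By Lemmas 1 and 3, it suffices to show that Spoiler wins for $N=L^2$ and $M=N-L+1$.

Split $X$ into $L$ groups of size $L$, and number the targets in each group by $0,\dots,L-1$. Give target number $j$ the colour $2j$ under $\chi$ and the colour $2j+1$ under $\chi'$, with colours taken modulo $r$. For a group $D$, let $D_a$ be the set of its targets that have colour $a$ under neither colouring. The two colours of a target differ, so
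$$|D_a|\le L-\lfloor2L/r\rfloor\le h.$$
The second inequality follows from $L(r-2)\le hr$.

Define a move $\mu$ with colouring $\chi$. In an active panel $(a,S)$ it excuses, for every group $D$, exactly $\max(0,|S\cap D_a|-k)$ members of $S\cap D_a$. We check that at most $k$ targets are excused. If $h=k$, none is. If $h=2k$, then $n\le3k$. In this case a single group contributes at most $k$, and if two or more groups contribute, the total is at most $|S|-2k\le k$.

Spoiler plays $\mu$ while fewer than $M$ targets are frozen. In round $M$ only $L-1$ targets are unfrozen, so some group $D$ is entirely frozen. Its targets trust only experts called by $\mu$.

From now on Spoiler uses $\chi'$. In an active panel $(a,S)$ he excuses those $t\in S\cap D$ for which $\mu$ called $(a,S,t)$. If the panel was not active in $\mu$, there are no such targets. If it was, then $S\cap D=S\cap D_a$, and there are at most $k$ of them. This move serves no target of $D$. So it serves at most $N-L<M$ targets in every remaining round. □

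We can now repair [4, Theorem 5].

**Corollary 1.** *Let $n\ge7$ and $m>n/2$.*

1) *The union of every $(m,n)$-system of $n$ classes is $(2m-2,2n)$-predictable.*
2) *The union of every $(m,n)$-system of at least $4k+3$ classes is $(2m,2n)$-predictable. In particular, $n$ classes suffice if $m\ge3(n+1)/4$.*
3) *If $m=(n+1)/2$, then the least number of classes that guarantees a $(2m,2n)$-predictable union is at least $n+2$ and at most $2n+1$.*

**Proof.** In Theorem 2 we have $K=2k+\lfloor4k/(r-2)\rfloor$. For $r=n\ge7$ this is at most $2k+2$, because $4k\le2n-2$. For $r\ge4k+3$ it equals $2k$. Taking $N=2n$ gives 1) and 2). Part 3) follows from 2) and from Theorem 1 with $r=n+1$ and $L=n$. □

For $r=n\ge7$ and $m=(n+1)/2$, Theorem 1 with $L=n+1$ shows that the bound $K=2k+2$ is attained already on $2n+2$ functions. We have not determined the exact number in part 3). Nor have we determined whether the statement of [4, Theorem 5] holds for $(n+1)/2<m<3(n+1)/4$.

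How many classes are needed if no additional failure is allowed? For identification in the limit the answer is three, and with $p$ mind changes it is exponential in $p$ [2]. For frequency prediction it grows at least factorially in $k$.

**Theorem 4.** *For all $1\le m\le n$,*
$$(k+1)\lfloor e\cdot(k+1)!\rfloor+1\ \le\ c(m,n)\ \le\ n\lfloor e\cdot n!\rfloor+1,$$
*where $e$ is the base of natural logarithms. In particular, $c(1,n)=n\lfloor e\cdot n!\rfloor+1$.*

**Proof.** We use games with $N\le n$, so that every pair $(a,X)$ is a panel. Call a colour $a$ *alive* if $(a,X,t)\in T(t)$ for every frozen target $t$. Initially all $r$ colours are alive. Define $b_0=N$ and $b_i=N+i\,b_{i-1}$. Then
$$b_N=N\sum_{j=0}^N\frac{N!}{j!}=N\lfloor e\cdot N!\rfloor .$$

*Upper bound.* Let $N=n$, $M=m$ and $r>b_N$. Learner ensures that more than $b_i$ colours are alive whenever $i$ targets are unfrozen.

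Consider a legal move in such a position. Its colouring uses at most $N$ colours. For every other alive colour $a$, the move calls at least $m$ experts of the panel $(a,X)$. Any of these with a frozen target serves that target. Since the move is legal, one of them has an unfrozen target $t_a$.

For $i=0$ this is impossible, because more than $N$ colours are alive. So Spoiler has no legal move in round $N$. For $i\ge1$ there are more than $b_i-N=i\,b_{i-1}$ such colours. Hence some unfrozen target equals $t_a$ for more than $b_{i-1}$ of them. Learner freezes it, and these colours stay alive. She wins, and Lemma 2 gives the upper bound.

*Lower bound.* Let $N=k+1$, $M=1$ and $2\le r\le b_N$. Spoiler maintains two conditions at the start of a round with $i$ unfrozen targets. First, at most $b_i$ colours are alive. Second, no expert $(a,X,t)$ with $a$ alive and $t$ unfrozen has been called.

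He chooses a colouring that uses as many alive colours as possible. Then at most $b_i-N$ alive colours $a$ have an active panel $(a,X)$. In every active panel $(a,S)$ with $S\ne X$ he excuses all of $S$, which has at most $k$ elements. In an active panel $(a,X)$ he excuses all targets but one, $t_a$, chosen as follows.

- If $a$ is not alive, then $t_a$ is a frozen target with $(a,X,t_a)\notin T(t_a)$.
- If $a$ is alive, then $t_a$ is unfrozen, and each unfrozen target is used for at most $b_{i-1}$ alive colours. This is possible since $b_i-N=i\,b_{i-1}$. For $i=0$ this case does not arise.

The move serves no target, so it is legal. If Learner now freezes $t$, then an alive colour $a$ stays alive only if $(a,X)$ was active and $t_a=t$. Both conditions are preserved, and Spoiler wins.

By Lemma 3, some $(m,n)$-system of $r$ classes has a union that is not $(1,k+1)$-predictable. By Lemma 1, this union is not $(m,n)$-predictable. □

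Thus the closedness degrees of $(1,n)$-prediction for $n=1,2,3,4$ are $3,\ 11,\ 49,\ 261$.

## References

1. Andris Ambainis, Kalvis Apsītis, Rūsiņš Freivalds, William I. Gasarch, Carl H. Smith. Team learning as a game. *Proceedings of ALT*, 1997.
2. Kalvis Apsītis, Rūsiņš Freivalds, Mārtiņš Kriķis, Raimonds Simanovskis, Juris Smotrovs. Unions of identifiable classes of total recursive functions. *Lecture Notes in Computer Science*, vol. 642, pp. 99–107, 1992.
3. Kalvis Apsītis, Rūsiņš Freivalds, Raimonds Simanovskis, Juris Smotrovs. Closedness properties in ex-identification. *Theoretical Computer Science*, vol. 268, No. 2, pp. 367–393, 2001.
4. Kaspars Balodis, Ilja Kucevalovs, Rūsiņš Freivalds. Frequency prediction of functions. *Proceedings of MEMICS 2011, Lecture Notes in Computer Science*, vol. 7119, 2012.
5. Jānis Bārzdiņš. Two theorems on limiting synthesis of functions. *Theory of Algorithms and Programs*, Riga, vol. 1, pp. 82–88, 1974 (in Russian).
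6. Efim Kinber, Carl H. Smith, Mahendran Velauthapillai, Rolf Wiehagen. On learning multiple concepts in parallel. *Proceedings of COLT*, 1993.
7. Martin Kummer, Frank Stephan. Inclusion problems in parallel learning and games. *Proceedings of COLT*, pp. 287–298, 1994.
8. Hartley Rogers, Jr. *Theory of Recursive Functions and Effective Computability.* MIT Press, 1987.
9. Gene F. Rose. An extended notion of computability. *Abstracts of International Congress for Logic, Methodology and Philosophy of Science*, p. 14, 1960.
10. Juris Smotrovs. Closedness properties in team learning of recursive functions. *Proceedings of EuroCOLT, Lecture Notes in Computer Science*, vol. 1208, 1997.
11. Wiesław Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, vol. 200, pp. 135–183, 1998.
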